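# The number of releasing steps in active set algorithms for minimizing quadratic functions with separable convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set algorithms alternate releasing steps with inner minimizations. We ask how many releasing steps are needed to reduce the error by a factor $\varepsilon$ if the Hessian has condition number $\kappa$ and the inner work is not counted. We construct simple bound problems on which every algorithm of Polyak type needs $\Omega(\kappa\log\varepsilon^{-1})$ of them, whatever its inner solver. Such an algorithm releases only at minimizers of faces, releases no bound with a positive multiplier, and gains at least a fixed fraction of the decrease guaranteed for a gradient step. We then delay the fixing of a constraint until it has been binding at the same point for $p$ rounds, and we admit inner solutions of relative precision $\Gamma^{-1}\le1$. The worst case over all dimensions and all admissible inner solutions has the exact order $(\kappa/p+\kappa/\Gamma^2+\sqrt\kappa)\log\varepsilon^{-1}$ for large $\kappa$ and small $\varepsilon$. The upper bound holds for all separable closed convex constraints, and simple bounds attain it.

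**Key words.** quadratic function, separable convex constraints, active set, proportioning, convergence rate, lower bound

**AMS subject classifications.** 65K05, 90C20, 90C25

## 1. Introduction

Consider the problem

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $\Omega=\Omega_1\times\dots\times\Omega_m$ is a product of nonempty closed convex sets $\Omega_i\subset\mathbb R^{n_i}$. In contact mechanics the factors are typically half-lines and discs. If all of them are half-lines, we may write the constraints as the *simple bounds*

$$x_i\ge0,\qquad i=1,\dots,n. \tag{1.2}$$

Polyak's algorithm [16] for (1.2) works in *rounds*. At the minimizer of a face, it releases the bounds that violate the Karush–Kuhn–Tucker (KKT) conditions. It then applies conjugate gradients, fixing the variables that reach their bounds, until it finds the minimizer of another face. Friedlander and Martínez [5] and Dostál [2] showed how to control the precision of this inner minimization. Dostál and Schöberl [4] obtained an algorithm that reduces the error by a factor $\varepsilon$ in $O(\kappa\log\varepsilon^{-1})$ steps, where $\kappa$ is the spectral condition number of $A$. Kučera [10] extended this estimate to separable convex constraints; see also [3].

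The order $\kappa$ is that of plain gradient projection, whereas conjugate gradients on one face have the order $\sqrt\kappa$. Kučera [10, section 8] notes that his proof credits a conjugate gradient step only with the decrease of a short gradient step, and he regards the estimate as pessimistic for simple bounds. Later work has improved the inner minimization by longer expansion steps [9] and by preconditioning [8]. The rate of the inner loop also remains an argument for preferring active set methods to gradient projection [17].

This suggests a question that, as far as we know, has not been studied. *If the inner minimization were perfect and cost nothing, how many rounds would still be needed?* Our answer has two parts.

- The order $\kappa\log\varepsilon^{-1}$ remains, even for simple bounds. Theorem 6.4 gives problems on which all algorithms of Polyak type (Definition 3.2), started at the origin, generate the same slowly convergent sequence. No inner solver, preconditioner, or expansion strategy helps within this class.
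- The obstacle is that constraints are fixed again too soon. Suppose that a constraint is fixed only after it has been binding at the same point for $p$ rounds, and that the inner problems are solved with relative precision $\Gamma^{-1}\le1$. Then $O(N\log\varepsilon^{-1})$ rounds suffice, where

$$N=N(\kappa,p,\Gamma)=\frac{\kappa}{p}+\frac{\kappa}{\Gamma^2}+\sqrt\kappa . \tag{1.3}$$

The latter bound is Theorem 5.1. Theorem 7.4 shows that it is sharp up to an absolute constant for all $\kappa\ge72$, $p$, and $\Gamma$, in the worst case over problems and admissible inner solutions.

Several of our tools are borrowed. Delayed fixing is a familiar heuristic, for instance in Joachims's shrinking for support vector machines [7]. Our upper bound adapts the analysis of conjugate gradients by orthogonality of gradients, which goes back to Nemirovsky and Yudin [13]; see also [1]. Building a matrix from prescribed residuals is a standard device for Krylov methods [6], and our oscillating coefficients are modeled on the series of Hardy and Littlewood [18, Chapter V].

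Section 2 fixes notation, and section 3 describes the algorithms. Section 4 collects estimates for the releasing step, from which the upper bound is derived in section 5. Section 6 proves the lower bound for algorithms of Polyak type. Section 7 shows by three examples that every term in (1.3) is necessary.

## 2. Preliminaries and notations

We write $x^*$ for the solution of (1.1), $g=g(x)=Ax-b$ for the gradient, and $\boldsymbol x_i\in\mathbb R^{n_i}$ for the $i$th segment of $x$. Let $\lambda_1$ be the smallest eigenvalue of $A$, and put $\kappa(A)=\|A\|/\lambda_1$, $\alpha=\|A\|^{-1}$, and $\|x\|_A^2=x^\top Ax$. Optimality of $x^*$ gives

$$\lambda_1\|x-x^*\|^2\le\|x-x^*\|_A^2\le2\,(f(x)-f(x^*)),\qquad x\in\Omega. \tag{2.1}$$

As in [10], the *projected gradient* at $x\in\Omega$ is

$$\widetilde g=\widetilde g(x)=\alpha^{-1}\bigl(x-P_\Omega(x-\alpha g(x))\bigr),$$

where $P_\Omega$ is the Euclidean projection. The KKT condition for the $i$th segment reads $\widetilde{\boldsymbol g}_i=0$. We call $i$ *binding* at $x$ if $\boldsymbol x_i\in\partial\Omega_i$ and $\widetilde{\boldsymbol g}_i=0$. For (1.2) we have $\widetilde g_i=\min\{g_i,x_i/\alpha\}$, so that $i$ is binding iff $x_i=0$ and $g_i\ge0$.

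For a power series $u(z)=\sum_{l\ge0}u_lz^l$ and a given order $K$, let $T(u)$ be the $K\times K$ lower triangular Toeplitz matrix with entries $u_{i-j}$, $i\ge j$. We shall use the standard relations

$$T(uv)=T(u)T(v),\qquad\|T(u)\|\le\|u\|_\infty:=\sup_{|z|<1}|u(z)|.$$

We also need van der Corput's estimate in the following form [11, Chapter 1, Theorem 2.7].

**Lemma 2.1.** *Let $L_1<L_2$ be integers, and let $F$ be a real twice differentiable function with $F''\ge\lambda>0$ on $[L_1,L_2]$, or with $F''\le-\lambda<0$ there. Then*

$$\Bigl|\sum_{l=L_1}^{L_2}\mathrm e^{2\pi\mathrm iF(l)}\Bigr|\le\bigl(|F'(L_2)-F'(L_1)|+2\bigr)\bigl(4\lambda^{-1/2}+3\bigr).$$

## 3. Algorithms

Throughout the paper, $k$ counts rounds. Each iterate $x^k$ comes with a *working set* $\mathcal W^k$, which lists the segments that were allowed to move when $x^k$ was computed. We split

$$\widetilde g(x^k)=\widetilde\varphi^k+\widetilde\beta^k,$$

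where $\widetilde\varphi^k$ is supported on $\mathcal W^k$ and $\widetilde\beta^k$ on its complement. The *releasing step* leads from $x^k$ to $x^k-\alpha\widetilde\beta^k$. It corresponds to the proportioning step of [10].

**Algorithm 3.1.** *Let $x^0\in\Omega$, a delay $p\in\{1,2,\dots,\infty\}$, and $\Gamma\in[1,\infty]$ be given. Put $\mathcal W^0=\emptyset$. For $k\ge0$, proceed as follows.*

(i) *Fix the index $i$ if it is binding at $x^j$ and $\boldsymbol x_i^j=\boldsymbol x_i^k$ for all $j$ with $\max\{0,k-p+1\}\le j\le k$. Let $\mathcal W^{k+1}$ consist of all other indices.*

(ii) *In the closed face $\{x\in\Omega:\boldsymbol x_i=\boldsymbol x_i^k\text{ for }i\notin\mathcal W^{k+1}\}$, find any point $x^{k+1}$ such that*

$$f(x^{k+1})\le f(x^k-\alpha\widetilde\beta^k), \tag{3.1}$$

$$(\widetilde\varphi^{k+1})^\top g(x^{k+1})\le\Gamma^{-2}\,(\widetilde\beta^{k+1})^\top g(x^{k+1}). \tag{3.2}$$

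Condition (3.2) is the test that triggers a release in [10], with the working set in place of the free set. The closed face contains $x^k-\alpha\widetilde\beta^k$. Hence the minimizer of $f$ on it satisfies (3.1) and (3.2), and for $\Gamma=\infty$ it is the only admissible point. The choice $p=1$ is the classical rule. For simple bounds, $\mathcal W^{k+1}$ consists of the variables that were positive, or had a negative partial derivative, at one of the last $p$ iterates.

Many inner solvers fix further variables during a round and therefore stop at the minimizer of a smaller face. The following definition includes them.

**Definition 3.2.** *Let $\Omega$ be given by (1.2), and let $\gamma\in(0,1]$. A sequence $\{x^k\}\subset\Omega$ is of* Polyak type *with constant $\gamma$ if, for all $k$ and $i$,*

$$x_i^k\,g_i(x^k)=0, \tag{3.3}$$

$$g_i(x^k)>0\quad\text{implies}\quad x_i^{k+1}=0, \tag{3.4}$$

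$$f(x^{k+1})\le f(x^k)-\tfrac12\gamma\alpha\|\widetilde g(x^k)\|^2. \tag{3.5}$$

Under (3.3) we have $\widetilde g=\min\{g,0\}$. Every step in the direction $-\widetilde g$ is then feasible, and both the steplength $\alpha$ and exact line search give (3.5) with $\gamma=1$. Thus, for $x^0=0$, the definition covers

- the face minimizers generated by Polyak's algorithm, as described in section 1;
- the gradient projection method with exact subspace minimization [15, section 16.7];
- any method that follows such a releasing step by a descent procedure which releases nothing else and stops at the minimizer of a face.

## 4. Properties of the releasing step

Inequalities (4.1) and (4.3) below are from [10, section 4]. We include their short proof.

**Lemma 4.1.** *Let $x,y\in\Omega$, and let $d$ be obtained from $\widetilde g(x)$ by setting some segments to zero. Then*

$$\|\widetilde{\boldsymbol g}_i\|^2\le\widetilde{\boldsymbol g}_i^\top\boldsymbol g_i, \tag{4.1}$$

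$$\boldsymbol g_i^\top(\boldsymbol x_i-\boldsymbol y_i)\le\widetilde{\boldsymbol g}_i^\top(\boldsymbol x_i-\boldsymbol y_i)+\alpha\,\widetilde{\boldsymbol g}_i^\top\boldsymbol g_i, \tag{4.2}$$

$$f(x-\alpha d)\le f(x)-\tfrac12\alpha\,d^\top g. \tag{4.3}$$

*Proof.* The variational inequality for the projection onto $\Omega_i$ reads

$$(\widetilde{\boldsymbol g}_i-\boldsymbol g_i)^\top(\boldsymbol y_i-\boldsymbol x_i+\alpha\widetilde{\boldsymbol g}_i)\le0.$$

It implies (4.2), and for $y=x$ it gives (4.1). Now (4.3) follows from (4.1) and $f(x-\alpha d)\le f(x)-\alpha d^\top g+\frac12\alpha\|d\|^2$. ∎

For a run of Algorithm 3.1, let $\mathcal R^k=\{i\notin\mathcal W^k:\widetilde{\boldsymbol g}_i(x^k)\ne0\}$ be the set of indices released at $x^k$, and put

$$\Phi_k=f(x^k)-f(x^*),\qquad B_k=(\widetilde\beta^k)^\top g(x^k),\qquad a_k=\Bigl(\sum_{i\in\mathcal R^k}\|\boldsymbol x_i^k-\boldsymbol x_i^*\|^2\Bigr)^{1/2}.$$

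By (3.1) and Lemma 4.1,

$$0\le\tfrac12\alpha B_k\le\Phi_k-\Phi_{k+1}. \tag{4.4}$$

**Lemma 4.2.** *For every $k\ge0$,*

$$\Phi_k\le\Bigl(2\alpha+\frac1{2\lambda_1\Gamma^2}\Bigr)B_k+a_k\sqrt{B_k}.$$

*Proof.* We have $(\widetilde\varphi^k)^\top g(x^k)\le\Gamma^{-2}B_k$, by (3.2) for $k\ge1$ and trivially for $k=0$. Hence (4.1) gives $\|\widetilde\beta^k\|^2\le B_k$ and $\|\widetilde\varphi^k\|^2\le\Gamma^{-2}B_k$. Put $d=x^k-x^*$ and sum (4.2) with $y=x^*$ over all $i$. We get

$$\Phi_k=g(x^k)^\top d-\tfrac12\|d\|_A^2\le\alpha(1+\Gamma^{-2})B_k+a_k\sqrt{B_k}+\Gamma^{-1}\sqrt{B_k}\,\|d\|-\tfrac12\lambda_1\|d\|^2.$$

The last two terms together do not exceed $B_k/(2\lambda_1\Gamma^2)$, and $\Gamma\ge1$. ∎

The delay enters only through the next lemma. It says that $p$ consecutive releases concern disjoint parts of one error vector.

**Lemma 4.3.** *If $k\ge0$ and $q\le p$ is a positive integer, then $\sum_{j=k}^{k+q-1}a_j^2\le2\Phi_k/\lambda_1$.*

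*Proof.* Let $k<j<k+q$ and $i\in\mathcal R^j$. Since $i\notin\mathcal W^j$, the index $i$ is binding at $x^k,\dots,x^{j-1}$, and $\boldsymbol x_i^k=\dots=\boldsymbol x_i^{j-1}=\boldsymbol x_i^j$. In particular, $i$ lies in none of $\mathcal R^k,\dots,\mathcal R^{j-1}$. Thus the sets $\mathcal R^j$, $k\le j<k+q$, are pairwise disjoint, and $x^j$ agrees with $x^k$ on $\mathcal R^j$. The sum is therefore at most $\|x^k-x^*\|^2$, and (2.1) applies. ∎

## 5. Rate of convergence

**Theorem 5.1.** *Let $\{x^k\}$ be generated by Algorithm 3.1, and let $N=N(\kappa(A),p,\Gamma)$ be given by (1.3). Then*

$$\tfrac12\|x^k-x^*\|_A^2\le f(x^k)-f(x^*)\le2\exp\Bigl(-\frac{k}{16N}\Bigr)\bigl(f(x^0)-f(x^*)\bigr).$$

*Proof.* Write $\kappa=\kappa(A)$ and $q=\min\{p,\lceil\sqrt\kappa\,\rceil\}$. We insert

$$a_j\sqrt{B_j}\le\frac{B_j}{\lambda_1q}+\frac{\lambda_1q}{4}\,a_j^2$$

into Lemma 4.2 and sum over $j=k,\dots,k+q-1$. By (4.4) and Lemma 4.3,

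$$q\,\Phi_{k+q}\le H\,(\Phi_k-\Phi_{k+q})+\frac q2\,\Phi_k,\qquad H=4+\frac{\kappa}{\Gamma^2}+\frac{2\kappa}{q}.$$

Equivalently,

$$\Phi_{k+q}\le\Bigl(1-\frac{q}{2(H+q)}\Bigr)\Phi_k.$$

Since $\kappa/q\le\kappa/p+\sqrt\kappa$ and $q\le\sqrt\kappa+1$, we have $H+q\le8N$. Hence $\Phi_{k+q}\le\mathrm e^{-q/(16N)}\Phi_k$. As $\Phi_k$ is nonincreasing, it follows that $\Phi_k\le\mathrm e^{-(k-q+1)/(16N)}\Phi_0$. It remains to use $q-1\le N$ and (2.1). ∎

For comparison, the factor proved for a proportioning step in [10, (5.10)] is at best $1-1/(2\kappa(1+\Gamma^{-2}))$. Up to constants, the delay replaces $1+\Gamma^{-2}$ by $p^{-1}+\Gamma^{-2}$ until the order $\sqrt\kappa$ is reached. This happens for $p\ge\kappa^{1/2}$ and $\Gamma\ge\kappa^{1/4}$.

## 6. A lower bound for algorithms of Polyak type

From now on the constraints are (1.2) and $x^0=0$. We want many bounds to be violated in each round, but only one of the released variables to remain positive. We first prescribe the gradients and then find a sign pattern for which the Hessian is well conditioned.

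### 6.1. Problems with prescribed gradients

Let $K\ge1$, $\delta>0$, and $\rho=\mathrm e^{-\delta}$. Denote the unit vectors of $\mathbb R^K$ by $e_j$, and put

$$D=T(1-\rho z),\qquad h^k=(1,\rho,\dots,\rho^{k-1},0,\dots,0)^\top,\quad0\le k\le K.$$

**Lemma 6.1.** *Let $R,J\in\mathbb R^{n\times K}$ and $C=RD$. Assume that $J^\top J=I$ and $J^\top C=T(c)$ with $c(0)=1$. Define*

$$A=CC^\top+\|C\|^2(I-JJ^\top),\qquad b=Re_1,\qquad y^k=J\,T(1/c)^\top h^k.$$

*Then $A$ is positive definite, $y^0=0$, $g(y^K)=0$, and for $k<K$*

$$g(y^k)=-\rho^kRe_{k+1},\qquad f(y^k)-f(y^K)=\frac12\sum_{j=k}^{K-1}\rho^{2j}. \tag{6.1}$$

*If $1/c=\sum u_lz^l$, then $(J^\top y^k)_i=0$ for $i>k$, and*

$$(J^\top y^k)_i=\rho^{i-1}\sum_{l=0}^{k-i}\rho^lu_l\qquad\text{for }i\le k. \tag{6.2}$$

*Proof.* If $x^\top Ax=0$, then $x=Jy$ with $T(c)^\top y=0$, so that $x=0$. Next, $C^\top y^k=h^k$ and $(I-JJ^\top)y^k=0$, whence $Ay^k=Ch^k$. The identity $D(h^K-h^k)=\rho^ke_{k+1}$ gives $b=Ch^K$ and the formulas for the gradients. Consequently,

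$$f(y^k)-f(y^K)=\tfrac12\|y^k-y^K\|_A^2=\tfrac12\|h^K-h^k\|^2.$$

The last assertion lists the entries of $T(1/c)^\top h^k$. ∎

Since the powers of $\rho$ decrease, the sums in (6.1) satisfy

$$\sum_{j=k}^{K-1}\rho^{2j}\ge\frac12\,\mathrm e^{-2\delta k}\sum_{j=0}^{K-1}\rho^{2j}\qquad\text{for }k\le K/2. \tag{6.3}$$

### 6.2. An oscillating sequence

We need coefficients that average to one although no two consecutive ones are positive. A periodic pattern would concentrate their oscillation at a few frequencies and make $\|A\|$ too large. We therefore let the frequency drift. For $\delta\in(0,1]$, put

$$\psi(s)=\frac{1-\mathrm e^{-\delta s}}{2\delta},\qquad\theta(s)=\pi s+\psi(s),\qquad t_l=1+6\cos\theta(l)+4\cos2\theta(l).$$

**Lemma 6.2.** *We have $t_0>0$ and $\min\{t_l,t_{l+1}\}\le-1$ for all $l\ge0$. The series $\nu(z)=\sum_{l\ge1}(t_l-1)\rho^lz^l$ satisfies $\|\nu\|_\infty\le1040\,\delta^{-1/2}$.*

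*Proof.* Clearly $t_0=11$. As $0<\psi'\le\frac12$ on $[0,\infty)$,

$$\cos\theta(l)+\cos\theta(l+1)=(-1)^l\bigl(\cos\psi(l)-\cos\psi(l+1)\bigr)\le\tfrac12.$$

One of the two cosines on the left is therefore at most $\frac14$. The first claim now follows from

$$t_l=2\bigl(1+\cos\theta(l)\bigr)\bigl(4\cos\theta(l)-1\bigr)-1.$$

Fix $j\in\{\pm1,\pm2\}$ and $\xi\in\mathbb R$, and let $F(s)=(j\theta(s)+\xi s)/(2\pi)$. On $[1,L]$, the derivative $F'$ varies by less than $1$, while $F''$ has constant sign and $|F''|\ge\delta\rho^L/(4\pi)$. By Lemma 2.1, the sums $S_L=\sum_{l=1}^L\mathrm e^{2\pi\mathrm iF(l)}$ satisfy

$$|S_L|\le52\,\delta^{-1/2}\rho^{-L/2},$$

and this is trivial for $L=1$. Summation by parts gives

$$\Bigl|\sum_{l\ge1}\rho^l\mathrm e^{2\pi\mathrm iF(l)}\Bigr|=(1-\rho)\Bigl|\sum_{L\ge1}\rho^LS_L\Bigr|\le104\,\delta^{-1/2}.$$

The value $\nu(\mathrm e^{\mathrm i\xi})$ is a combination of four such sums with coefficients $3,3,2,2$. The maximum principle completes the proof. ∎

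### 6.3. The hard problem

Given $\gamma\in(0,1]$, put

$$\mu=\frac{\gamma}{250},\qquad\eta=\frac{\mu\sqrt\delta}{2080},\qquad\sigma=(1-\eta)\rho,\qquad r(z)=1+\eta\sum_{l\ge1}t_l\rho^lz^l.$$

We apply Lemma 6.1 with $K=n$, $J=I$, and $R=T(r)$, so that $c=(1-\rho z)r$. Let $E=T(1-\sigma z)^\top$. Thus $(Ed)_i=d_i-\sigma d_{i+1}$, where $d_{n+1}=0$. Finally, let $Q_\ell=\sum_{l=0}^\ell\sigma^{2l}$.

**Lemma 6.3.** *For this problem, $\|A\|\le5$, $\kappa(A)\le5\eta^{-2}$, and*

$$(1-\mu)\|Ed\|\le\|d\|_A\le(1+\mu)\|Ed\|,\qquad d\in\mathbb R^n, \tag{6.4}$$

$$y_i^k\ge(1-22\mu)\,\rho^{i-1}Q_{k-i}>0,\qquad1\le i\le k\le n. \tag{6.5}$$

*Proof.* The definitions give

$$c=1-\sigma z+\eta(1-\rho z)\nu=(1-\sigma z)(1+w),\qquad w=\eta\nu\,\frac{1-\rho z}{1-\sigma z}.$$

For $|z|\le1$ we have $|1-\sigma z|\ge1-\sigma\ge\eta$, and so $|1-\rho z|\le|1-\sigma z|+\eta\le2|1-\sigma z|$. Lemma 6.2 gives $\eta\|\nu\|_\infty\le\mu/2$. Hence $\|w\|_\infty\le\mu$.

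Now (6.4) follows from $\|d\|_A=\|C^\top d\|$ and $C^\top=(I+T(w)^\top)E$. Together with $\eta\|d\|\le\|Ed\|\le2\|d\|$, it implies the bounds on $\|A\|$ and $\kappa(A)$.

To prove (6.5), write

$$\frac1c=\frac1{1-\sigma z}+(1-\rho z)\,v,\qquad v=-\frac{\eta\nu}{(1+w)(1-\sigma z)^2}.$$

Here $v(0)=0$ and $|v(z)|\le\mu|1-\sigma z|^{-2}$. For $l\ge1$, Cauchy's formula on the circle of radius $s=l/(l+1)$ bounds the coefficients of $v$ by

$$|v_l|\le\frac{\mu s^{-l}}{1-\sigma^2s^2}\le\mathrm e\,\mu M_l,\qquad M_l=\min\Bigl\{l+1,\frac1{1-\sigma}\Bigr\}.$$

The coefficients $u_l$ of $1/c$ therefore satisfy

$$\sum_{l=0}^\ell\rho^lu_l=\sum_{l=0}^\ell(\rho\sigma)^l+\rho^\ell v_\ell+(1-\rho^2)\sum_{l=0}^{\ell-1}\rho^lv_l\ \ge\ Q_\ell-2\mathrm e\,\mu M_\ell .$$

We have used $\rho\ge\sigma$ and $\rho^\ell+(1+\rho)(1-\rho^\ell)\le2$. Finally,

$$Q_\ell=\frac{1-\sigma^{2\ell+2}}{1-\sigma^2}\ge\frac{1-\mathrm e^{-(\ell+1)(1-\sigma)}}{2(1-\sigma)}\ge\frac{M_\ell}4.$$

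Since $8\mathrm e<22$, (6.5) follows from (6.2). ∎

**Theorem 6.4.** *There is an absolute constant $c_0$ with the following property. For every $\gamma\in(0,1]$, $\kappa\ge c_0\gamma^{-2}$, and $n\ge1$, there is a problem (1.1), (1.2) with $\kappa(A)\le\kappa$ on which all sequences of Polyak type with constant $\gamma$ and $x^0=0$ coincide. They first reach the solution at $k=n$, and*

$$f(x^k)-f(x^*)\ge\frac12\exp\Bigl(-\frac{2c_0k}{\gamma^2\kappa}\Bigr)\bigl(f(x^0)-f(x^*)\bigr),\qquad0\le k\le n/2.$$

*Proof.* Take $c_0=5\,(250\cdot2080)^2$ and the problem above with $\delta=c_0/(\gamma^2\kappa)$. By Lemma 6.3, $\kappa(A)\le\kappa$ and $y^n>0$. As $g(y^n)=0$, we have $x^*=y^n$. In view of (6.1) and (6.3), it suffices to show that $x^k=y^k$ for all $k\le n$.

Assume this for some $k<n$, and put $x=x^{k+1}$ and $d=x-y^{k+1}$. We first claim that

$$d_{k+2}=0,\qquad g(y^{k+1})^\top d\ge0. \tag{6.6}$$

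Let $i\ge k+2$ and $x_i>0$. By (3.4) and (6.1), $t_{i-k-1}\ge0$, and Lemma 6.2 gives $t_{i-k-2}<0$. This excludes $i=k+2$, because $t_0>0$. For $i>k+2$ it means that $g_i(y^{k+1})>0$. Since $g_i(y^{k+1})=0$ for $i\le k+1$ and $y_i^{k+1}=0$ for $i\ge k+2$, the claim follows.

By (6.6) and (6.1),

$$f(x)\ge f(y^{k+1})+\tfrac12\|d\|_A^2=f(y^k)-\tfrac12\rho^{2k}+\tfrac12\|d\|_A^2.$$

On the other hand, $\widetilde g_{k+1}(y^k)=-\rho^k$ and $\alpha\ge\frac15$, so (3.5) gives $f(x)\le f(y^k)-\gamma\rho^{2k}/10$. Therefore

$$\|d\|_A^2\le(1-50\mu)\rho^{2k}. \tag{6.7}$$

Suppose now that $x_i=0$ for some $i\le k+1$, and let $\ell=k+1-i$. As $d_{k+2}=0$, telescoping gives

$$-y_i^{k+1}=d_i=\sum_{l=0}^\ell\sigma^l(Ed)_{i+l}.$$

By the Cauchy–Schwarz inequality, $(y_i^{k+1})^2\le Q_\ell\|Ed\|^2$. Using (6.4), (6.5), and $Q_\ell\ge1$, we get

$$\|d\|_A^2\ge(1-\mu)^2(1-22\mu)^2\rho^{2i-2}Q_\ell\ge(1-46\mu)\rho^{2k},$$

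which contradicts (6.7).

Thus $x_1,\dots,x_{k+1}$ are positive, and the support of $d$ lies in that of $x$. By (3.3) and (6.6),

$$0=g(x)^\top d=g(y^{k+1})^\top d+\|d\|_A^2\ge\|d\|_A^2.$$

Hence $x^{k+1}=y^{k+1}$. ∎

For fixed $\gamma$ and $\varepsilon\le\frac14$, the theorem gives $\Omega(\kappa\log\varepsilon^{-1})$ rounds, with a number of variables of the same order. By (6.4), the quadratic form of $A$ differs by less than one percent from that of the tridiagonal matrix $E^\top E$. Moreover, no bound is active at the solution, so conjugate gradients that ignore the bounds would need only $O(\sqrt\kappa\log\varepsilon^{-1})$ steps.

## 7. Sharpness of the rate

We return to Algorithm 3.1 and give one example for each term of (1.3). Let $\kappa\ge72$ and $K\ge2$. Each example provides a simple bound problem with $\kappa(A)\le\kappa$, and a run from $x^0=0$ such that

$$\Phi_k\ge\tfrac12\,\mathrm e^{-2\delta k}\,\Phi_0>0,\qquad0\le k\le K/2. \tag{7.1}$$

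As before, $\rho=\mathrm e^{-\delta}$.

*Example 7.1 (the term $\sqrt\kappa$).* This is the classical tridiagonal example; cf. [14, section 2.1]. In Lemma 6.1, take $J=R=I$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $A=DD^\top$, $\kappa(A)\le\kappa$, and $\delta\le3/\sqrt\kappa$. The first $k$ entries of $y^k$ are positive, and $g(y^k)=-\rho^ke_{k+1}$. For every $p$, exact inner minimization thus gives $\mathcal W^{k}=\{1,\dots,k\}$ and $x^k=y^k$. Now (7.1) follows from (6.1) and (6.3).

*Example 7.2 (the term $\kappa/p$).* Assume that $462p^2\le\kappa$ and put $\delta=462p/\kappa$, so that $p\delta\le1$. We need sign patterns in which two violations of the same bound are more than $p$ rounds apart. We replace each variable by a group of variables with different patterns.

Let $\xi_1,\xi_2,\dots$ be independent random variables that equal $1$ with probability $1/(2p)$ and $0$ otherwise. Put $\tau_0=1$, $\tau_1=\dots=\tau_p=0$, and

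$$\tau_l=\xi_l\,(1-\xi_{l-1}-\dots-\xi_{l-p}),\qquad l>p.$$

For every outcome and every $l\ge1$,

$$\tau_l>0\quad\text{implies}\quad l>p\ \text{ and }\ \tau_{l-1}=\dots=\tau_{l-p}=0. \tag{7.2}$$

With $\zeta_l=\xi_l-1/(2p)$ we have, for $l>p$,

$$\tau_l=\frac1{4p}+\Bigl(\frac12\zeta_l-\frac1{2p}\sum_{j=1}^p\zeta_{l-j}\Bigr)-\sum_{j=1}^p\zeta_l\zeta_{l-j}.$$

The variables $\zeta_l$ and $\zeta_l\zeta_{l'}$, $l'<l$, have mean zero and are mutually orthogonal. Their variances are at most $1/(2p)$ and $1/(4p^2)$, respectively. The expression in parentheses is a convolution with a kernel of $\ell^1$-norm one. Hence $\mathbb E\tau_l=1/(4p)$ for $l>p$, and every finite linear combination satisfies

$$\operatorname{Var}\sum_ld_l\tau_l\le\Bigl(\frac1{2p}+\frac p{4p^2}\Bigr)\sum_{l>p}d_l^2=\frac3{4p}\sum_{l>p}d_l^2. \tag{7.3}$$

Let $\omega$ run over the outcomes of $\tau=(\tau_0,\dots,\tau_{K-1})^\top$, with probabilities $P(\omega)>0$. We shall use only (7.2) and the matrix $\mathbb E\tau\tau^\top$, which also records the total mass and the means because $\tau_0=1$. By Carathéodory's theorem for cones, we may therefore assume that there are at most $K^2$ outcomes.

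Index the variables by pairs $(i,\omega)$ with $1\le i\le K$, and call $i$ the *group* of the variable. Define $J$ and $R$ by

$$J_{(i,\omega),i}=\sqrt{P(\omega)},\qquad R_{(i,\omega),j}=\sqrt{P(\omega)}\,\rho^{i-j}\tau_{i-j}(\omega)\quad(j\le i),$$

with all other entries zero. Lemma 6.1 applies with

$$c(z)=1-\rho z+\frac{(\rho z)^{p+1}}{4p}.$$

We first check feasibility. We have $1/c=\sum s_l\rho^lz^l$, where $s_0=\dots=s_p=1$ and $s_l=s_{l-1}-s_{l-p-1}/(4p)$ for $l>p$. By induction, $s_l\ge(1-\frac1{2p})s_{l-1}>0$. Indeed, the preceding inequalities and $(1-\frac1{2p})^p\ge\frac12$ give $s_{l-p-1}\le2s_{l-1}$. By (6.2), $y^k$ is positive on the groups $1,\dots,k$ and zero elsewhere. In particular, $x^*=y^K$. Summing the recurrence also gives $\sum s_l\le4p$, so that $\|T(1/c)\|\le4p$.

Next we bound the condition number. By (7.3) and $\sum_{l\ge1}\rho^{2l}\le1/(2\delta)$,

$$\|(I-JJ^\top)Rd\|^2=\sum_i\operatorname{Var}\sum_{j\le i}\rho^{i-j}\tau_{i-j}d_j\le\frac3{8p\delta}\|d\|^2.$$

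Since $\|D\|\le2$ and $1\le\|T(c)\|\le\frac94$, we obtain

$$1\le\|C\|^2\le\frac{81}{16}+\frac3{2p\delta}\le\frac7{p\delta},\qquad\|A\|\le\frac{14}{p\delta}.$$

Write any $x$ as $Jy+w$ with $J^\top w=0$. Then $\|x\|_A^2=\|C^\top x\|^2+\|C\|^2\|w\|^2$. Consequently, $\|w\|\le\|x\|_A$ and

$$\|T(c)^\top y\|\le\|C^\top x\|+\|C\|\,\|w\|\le\sqrt2\,\|x\|_A.$$

It follows that $\|x\|^2\le(32p^2+1)\|x\|_A^2$. Hence $\kappa(A)\le14\cdot33\,p/\delta=\kappa$.

Finally we follow the run. Suppose that $x^j=y^j$ for $j\le k<K$. By (6.1), $\mathcal W^{k+1}$ contains the groups $1,\dots,k+1$. Any other member $(i,\omega)$ has $\tau_{i-j-1}(\omega)>0$ for some $j$ with $k-p+1\le j\le k$. By (7.2), it then has $\tau_{i-k-2}(\omega)=0$. Thus $g(y^{k+1})$ vanishes on all of $\mathcal W^{k+1}$, and $y^{k+1}$ minimizes $f$ on the closed face. Exact inner minimization therefore gives $x^k=y^k$ for all $k\le K$, and (7.1) follows.

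*Example 7.3 (the term $\kappa/\Gamma^2$).* Let $1\le\Gamma<\infty$, $s=3/\sqrt\kappa$, and $\delta=4\Gamma^2s^2=36\Gamma^2/\kappa$. Up to an additive constant, take

$$f(u,v)=\frac12\sum_{j=1}^K\bigl[(su_j-\rho^{j-1})^2+(v_j-su_j)^2\bigr],\qquad u,v\ge0.$$

The Hessian consists of equal $2\times2$ blocks with determinant $s^2$ and norm in $[1,3]$. Hence $\kappa(A)\le9/s^2=\kappa$. We use three states of the $j$th pair.

| State | $(u_j,v_j)$ | Gradient | Contribution to $f$ |
|---|---|---|---|
| initial | $(0,0)$ | $\rho^{j-1}(-s,0)$ | $\rho^{2j-2}/2$ |
| intermediate | $\rho^{j-1}(1/(2s),0)$ | $\rho^{j-1}(0,-1/2)$ | $\rho^{2j-2}/4$ |
| final | $\rho^{j-1}(1/s,1)$ | $(0,0)$ | $0$ |

In $x^k$, let the pairs $j<k$ be final, the pair $k$ intermediate, and the pairs $j>k$ initial. For $1\le k\le K$ and every $p$, the set $\mathcal W^k$ then consists of all $u_j$ and of the $v_j$ with $j<k$. So $x^k$ lies in the required face. Condition (3.2) holds because

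$$B_k=\frac{\rho^{2k-2}}4,\qquad(\widetilde\varphi^k)^\top g(x^k)=s^2\sum_{j=k+1}^K\rho^{2j-2}\le\frac{\rho^{2k-2}}{8\Gamma^2}.$$

It remains to verify (3.1). The first round decreases $f$ by $\frac14$, while the first releasing step decreases it by at most $\alpha\|g(0)\|^2\le s^2(1+\frac1{2\delta})\le\frac14$. For $1\le k<K$, the releasing step changes only the $k$th pair. The round removes the whole contribution of that pair and increases no other. The run is thus admissible. It satisfies $\Phi_k\ge\frac12\sum_{j=k}^{K-1}\rho^{2j}$, with equality for $k=0$, and (6.3) gives (7.1).

**Theorem 7.4.** *Let $\kappa\ge72$, $p\in\{1,2,\dots,\infty\}$, $\Gamma\in[1,\infty]$, and $K\ge2$. There are a problem (1.1), (1.2) with $n\le K^3$ and $\kappa(A)\le\kappa$, and a run of Algorithm 3.1 from $x^0=0\ne x^*$, such that*

$$f(x^k)-f(x^*)\ge\frac12\exp\Bigl(-\frac{1002\,k}{N(\kappa,p,\Gamma)}\Bigr)\bigl(f(x^0)-f(x^*)\bigr),\qquad0\le k\le K/2.$$

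*For $\Gamma=\infty$ this is the only run from $x^0=0$.*

*Proof.* Among the applicable examples, choose the one with the smallest $\delta$. Then

$$\sqrt\kappa\le\frac3\delta,\qquad\frac\kappa{\Gamma^2}\le\frac{36}\delta,\qquad\frac\kappa p\le\frac{462}\delta.$$

The last inequality also holds when Example 7.2 does not apply, since then $\kappa/p<22\sqrt\kappa$. Thus $\delta\le501/N$, and (7.1) gives the assertion. ∎

## 8. Comments and conclusions

For algorithms of Polyak type, the order $\kappa$ in the known estimates is inherent in the way constraints are released and fixed. It survives for simple bounds and with a perfect inner solver. A delay of $p$ rounds divides the worst-case number of rounds by $p$, down to the order $\sqrt\kappa$, provided that $\Gamma^2\ge p$.

Theorem 5.1 also describes a situation in which the classical rule is fast. If the working sets of a run with $p=1$ happen to be nested, the run is also one with $p=\infty$. For $\Gamma=\infty$ it then needs only $O(\sqrt\kappa\log\varepsilon^{-1})$ rounds. Slower convergence requires indices to leave the working set, as they do in section 6.

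The results have the following limits.

- We count rounds only. Theorem 5.1 does not improve on the number of matrix-vector products of accelerated gradient methods [14].
- A segment on a smooth curved boundary will seldom stay binding at the same point, so rule (i) mainly fixes polyhedral constraints.
- The constants are not optimized. In particular, $c_0$ is far too large for Theorem 6.4 to predict the behavior of practical problems.
- Theorem 6.4 requires releases at exact face minimizers. It does not cover the algorithms of [4, 10] with finite $\Gamma$, or methods that take several gradient projection steps per round [12].

We do not know whether a single family of problems forces the order $\kappa$ on those methods for every choice of inner solver.
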